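# THE POSTERIOR DISTRIBUTION OF THE NUMBER OF RANDOMLY PLACED CHANGE POINTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider $n$ observations from a $d$-parameter exponential family, either with a compact parameter set or normal with known covariance. At each step the parameter is redrawn, with probability $p$, from a known bounded continuous density. As $p\to0$ and $np\to\infty$, the posterior distribution of the number $k$ of change points approaches a translated Poisson law with an explicit variance $\nu$. It follows that $k$ can be estimated consistently if and only if $np$ is of smaller order than $(n/\log n)^{1/3}$, $n^{1/2}/\log n$ or $(n/\log n)^{1/2}$, according as $d=1$, $d=2$ or $d\ge3$. The least mean squared error is asymptotic to $\nu$ on both sides of these thresholds. If $(\log n)^5\le np\le n/(\log n)^5$, the same posterior limit holds under the uniform prior on the number and locations of the changes, which does not involve $p$. The posterior mode then has the asymptotically largest probability of being correct. When $\nu\to\infty$, credible intervals for $k$ have their nominal coverage on average over the locations and levels, but not conditionally on them.

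*Key words and phrases:* Bayes risk, change points, credible interval, Poisson approximation, posterior distribution.

## 1. Introduction

Let $X=(x_1,\dots,x_n)$ be independent observations with

$$x_t\sim f(\cdot\,;\theta_r)\quad\text{for } J_{r-1}<t\le J_r,\qquad r=1,\dots,k+1, \tag{1.1}$$

where $0=J_0<J_1<\dots<J_{k+1}=n$ and $\theta_r\in R^d$. We call the intervals $(J_{r-1},J_r]$ *segments* and the $\theta_r$ their *levels*. The number, locations and levels together form the *configuration* $\omega$.

Lee (1998) uses a prior under which, given $k$, the locations are uniform and the levels are independent with a common density $g$. He estimates $k$ by its marginal posterior mode $\hat k$. For $d=1$ he proves consistency when the true number and levels are fixed, a bound on the number is known, and all segments are much longer than $\log n$. His Remark 3 notes that the number and the levels should really depend on $n$.

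Once $k$ is large, a typical configuration contains changes that are too small, or too close to others, to be detected. We ask how many change points can be counted exactly, and what the posterior says when there are more. We work in the model of Yao (1984), a variant of that of Chernoff and Zacks (1964). A change occurs at each of the $n-1$ possible places independently with probability $p$, and the levels are independent with density $g$. Given $k$, this is Lee's prior.

Write $I$ for the Fisher information and $\mathrm{KL}$ for the Kullback–Leibler divergence. With $\theta_1,\theta_2,\theta_3$ independent from $g$, put

$$\kappa=\int \frac{g(\theta)^2}{\sqrt{\det I(\theta)}}\,d\theta,\qquad \kappa'=E\,\frac1{\min\{\mathrm{KL}(\theta_2,\theta_1),\mathrm{KL}(\theta_2,\theta_3)\}},$$

and

$$\nu=\begin{cases}\pi^{3/2}\kappa\; np^{3/2}\sqrt{\log(1/p)}, & d=1,\\[2pt] 4\pi\kappa\; np^2\log^2(1/p), & d=2,\\[2pt] \kappa'\; np^2\log(1/p), & d\ge3.\end{cases} \tag{1.2}$$

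Our main result concerns exponential families satisfying the assumptions of Section 2, with $p\to0$ and $np\to\infty$. It says that a posteriori $k$ is approximately a statistic plus a Poisson variable with mean $\nu$. Thus $k$ can be counted exactly if and only if $\nu\to0$. When $\nu\to\infty$ it can still be estimated with a normal error of variance $\nu$, although about $\nu$ changes are too faint to be detected. If $np$ stays a factor $(\log n)^5$ away from $1$ and from $n$, Lee's estimator achieves this without knowledge of $p$.

Barry and Hartigan (1992, 1993), Fearnhead (2006) and Lai and Xing (2011) develop this model and its relatives and show how to compute the posterior. Chan (2023) studies the error in locating changes generated in a Bayesian framework. Lian (2010) and Guha and Datta (2021) give further conditions for the posterior to concentrate on the true number of changes.

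Yao (1988), Frick, Munk and Sieling (2014) and Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023) give frequentist estimators that recover $k$ when every change is strong enough. For normal means with $d=1$, the condition of Verzelen et al. holds in our model with probability tending to one when $\nu\to0$. The sufficiency of $\nu\to0$ in that case is therefore implicit in their work. Without a strength condition, only lower confidence bounds for $k$ can be valid for all configurations; see Donoho (1988), Jang and Walther (2024) and Hore and Ramdas (2026).

We know of no earlier limit law for the posterior of $k$, or exact Bayes risk, in the range where $k$ grows too fast to be recovered. The third line of (1.2) resembles the filtering error found by Khasminskii and Zeitouni (1996) for a slowly switching chain with finitely many known states.

The proof bounds the posterior variance from above by comparing two independent posterior draws, a device common in statistical physics (Zdeborová and Krzakala (2016)). It bounds the variance from below by revealing side information. Because the two bounds agree, the side information can be removed again. As in Lee's proof, spurious changes are controlled by Markov's inequality for likelihood ratios.

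Section 2 contains the assumptions and notation. Section 3 states and proves the theorems, and Section 4 gives examples. The lemmas are proved in Appendix A, and the uniform prior is treated in Appendix B.

## 2. Assumptions and Notations

### 2.1. Assumptions

Let $P_p$ denote the joint law of $(\omega,X)$ in the model above. Probabilities and expectations refer to $P_p$ unless otherwise indicated.

**(A1)** $f(x;\theta)=\exp\{\theta\cdot x-\psi(\theta)\}$, $\theta\in\Theta\subset R^d$, is a minimal exponential family. Either (a) $\Theta$ is a compact convex set with nonempty interior, contained in the interior of the natural parameter space, or (b) the family is normal with mean $\theta$ and identity covariance, and $\Theta=R^d$.

**(A2)** $g$ is a probability density on $\Theta$, bounded and continuous on $\Theta$.

**(A3)** $p=p_n\to0$ and $np\to\infty$.

When $p$ is unknown we use the following prior $\Pi$.

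**(B1)** Under $\Pi$, $k$ is uniform on $\{0,\dots,n-1\}$. Given $k$, the locations are uniform and the levels are independent with density $g$. The true rate satisfies $(\log n)^5\le np\le n/(\log n)^5$.

**Remark 1.** Nothing is assumed about the shortest segment or the smallest jump. On the other hand, Lee allows regular families that are not exponential, which we do not.

**Remark 2.** Our probabilities average over the configuration, and the true levels are assumed to come from the density $g$ used in the prior. Theorem 2(iv) describes what happens conditionally on the configuration.

**Remark 3.** A known bound $k\le R_n$ with $R_n\ge2np$ may be imposed on $\Pi$. This conditions the posterior on an event whose probability tends to one, and the results are unchanged.

### 2.2. Notation

**(1)** The constants $c,C>0$ depend only on the family and on $g$, while $C_T$ may also depend on the number $T$ introduced in (5). Put $m=\nu/(np)$ and

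$$(\lambda,\gamma)=\big(\tfrac12\log(1/p),\tfrac12\big)\ \text{ if } d=1,\qquad (\lambda,\gamma)=\big(\log(1/p),1\big)\ \text{ if } d\ge2 .$$

Then $m\to0$, $m/p\to\infty$ and $m\ge ce^{-\lambda}$. Let $\mathrm{Po}_\nu(j)$, $j\in Z$, be the Poisson probabilities with mean $\nu$.

**(2)** By (A1), on some $\delta$-neighborhood $\Theta^\delta$ of $\Theta$ the matrix $I=\nabla^2\psi$ is Lipschitz and has eigenvalues in $[c,C]$. Hence $\mathrm{KL}(\theta,\theta')\asymp|\theta-\theta'|^2$ and $|\nabla\psi(\theta)-\nabla\psi(\theta')|\asymp|\theta-\theta'|$ there. For an interval $U$ of sites put $Z(U)=\sum_{t\in U}\{x_t-E(x_t\mid\omega)\}$. Bernstein's inequality gives

$$P\big(|Z(U)|>y\sqrt{|U|}\ \big|\ \omega\big)\le2d\exp\{-c\min(y^2,y\sqrt{|U|})\}. \tag{2.1}$$

In case (b) the minimum may be replaced by $y^2$.

**(3)** Consider a change between segments with lengths $l,l'$ and levels $\theta,\theta'$. Its *merged level* and its *cost* are

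$$\vartheta=\frac{l\theta+l'\theta'}{l+l'},\qquad D=l\,\mathrm{KL}(\theta,\vartheta)+l'\,\mathrm{KL}(\theta',\vartheta).$$

We have $D\asymp\min(l,l')|\theta-\theta'|^2$. With $h=ll'/(l+l')$, Taylor expansion gives

$$D=\tfrac12h\,(\theta-\theta')^{\top}I(\theta)(\theta-\theta')\{1+O(|\theta-\theta'|)\}, \tag{2.2}$$

$$D=l\,\mathrm{KL}(\theta,\theta')\{1+O(l/l')\}\qquad(l\le l'). \tag{2.3}$$

**(4)** A segment is *$x$-faint* if it has a neighbor, at least as long as itself, such that the change between them costs at most $x\lambda$.

**(5)** A *block* is a run of $b$ consecutive sites, where $bp\to T$ for a fixed $T\ge1$. It is regarded as a sample in its own right, so its first and last segments stop at its ends. Let $A\ge2$ be the constant, depending only on the family, that is fixed in Step 1 of the proof of Lemma 3. Let $G$ be the number of $A$-faint segments of the block.

If $G=1$, denote the $A$-faint segment by $S$. Let $S'$ be its neighbor across the cheaper of its ends, and let $D^*$ and $\vartheta$ be the cost and merged level of that change. Then $D^*\le A\lambda$ and $|S|<|S'|$. The configuration of the block is *simple* if $G=1$ and

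- (s1) $S$ is not among the first two or the last two segments;
- (s2) all other segments have length at least $b/\lambda$;
- (s3) any two levels, except the pair belonging to $S$ and $S'$, differ by at least $1/\lambda$;
- (s4) $g(\vartheta)\ge1/\lambda$.

A simple configuration has at most $\lambda$ changes. If $G=1$ and (s2) holds, the level $\theta'$ of $S'$ satisfies

$$|\vartheta-\theta'|\le C\sqrt{\lambda/|S'|}\le C\lambda/\sqrt b . \tag{2.4}$$

## 3. The Limit of the Posterior Distribution

**Theorem 1.** *Assume (A1)–(A3). There is an integer-valued statistic $k^*=k_n^*(X)$ such that $Q(j)=P_p(k=j\mid X)$ satisfies*

$$\sum_j|Q(j)-\mathrm{Po}_\nu(j-k^*)|\to0,\qquad \sqrt{1+\nu}\,\max_j|Q(j)-\mathrm{Po}_\nu(j-k^*)|\to0 \tag{3.1}$$

*in probability. Moreover, $\inf_\delta E\{\delta(X)-k\}^2\sim\nu$ and $\sup_\delta P\{\delta(X)=k\}\sim\max_j\mathrm{Po}_\nu(j)$, where $\delta$ ranges over all estimators, including those that use $p$. If (B1) also holds, then (3.1) holds for $Q(j)=\Pi(k=j\mid X)$.*

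In particular, a consistent estimator of $k$ exists if and only if $\nu\to0$. By (1.2), this gives the three thresholds stated in the abstract.

**Theorem 2.** *Assume (A1)–(A3) and (B1), and let $\hat k$ be a mode of $\Pi(k=\cdot\mid X)$.*

*(i) $P(\hat k=k)\sim\max_j\mathrm{Po}_\nu(j)$, so $\hat k$ is asymptotically optimal.*

*(ii) If $\nu\to\nu_0<\infty$ and $\nu_0$ is not a positive integer, then $k-\hat k+\lfloor\nu_0\rfloor$ converges in law to the Poisson distribution with mean $\nu_0$.*

*(iii) If $\nu\to\infty$, then $(k-\hat k)/\sqrt\nu$ converges in law to $N(0,1)$. The equal-tailed $1-\alpha$ credible interval under $\Pi$ covers $k$ with probability tending to $1-\alpha$.*

*(iv) If $\nu\to\infty$, the conditional coverage probability of that interval given $\omega$ converges in law to a variable equal to $1$ with probability $1-\alpha$ and to $0$ otherwise.*

The proofs rest on four lemmas. The first identifies $\nu$ as the expected number of $1$-faint segments, to first order.

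**Lemma 1.** *Take three consecutive segments with independent geometric lengths of mean $1/p$ and independent levels from $g$. For fixed $x\in(0,A]$, the middle one is $x$-faint with probability $\{x^\gamma+o(1)\}m$.*

In Lemmas 2–4, the symbols $\omega,k,X$ refer to a single block. The numbers $T$ and $\eta\in(0,1/4)$ are fixed, and $C$ depends on neither.

**Lemma 2.** *We have $E[G^2;\ \omega\text{ not simple}]\le\{C+o(1)\}m$. For fixed $x\in(0,A]$,*

$$\big|P(\omega\text{ simple},\ D^*\le x\lambda)-x^\gamma Tm\big|\le\{C+o(1)\}m .$$

**Lemma 3.** $E\operatorname{Var}(k\mid X)\le\{(1+2\eta)^\gamma T+C+o(1)\}m$.

We now define the side information. For simple $\omega$, let $\omega^\circ$ be obtained by joining $S$ and $S'$ into one segment with level $\vartheta$. Write $f_\omega$ for the density of $X$ given $\omega$, and put

$$N=1\{\omega\text{ simple},\ D^*\le(1-2\eta)\lambda\},\qquad H=N\cdot1\{f_\omega(X)/f_{\omega^\circ}(X)\le e^{(1-\eta)\lambda}\}.$$

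The *report* of the block is $\omega^\circ$ if $H=1$ and $\omega$ if $H=0$. It has $k-H$ changes. By (s1), it always shows the true first and last levels of the block. Let $r$ be the conditional probability that $H=1$ given the report and $X$.

**Lemma 4.** *We have $E(N-H)=o(m)$, and $r\le C_T\lambda^Ce^{-\eta\lambda}$ almost surely.*

**Proof of Theorem 1.** Fix $T$ and $\eta$. Divide the sample into $B=\lfloor np/T\rfloor$ blocks whose lengths differ by at most one, so that $BTm\sim\nu$. Quantities belonging to block $i$ carry the subscript $i$.

Let $W_i$ be square integrable functions of $(\omega_i,X_i)$. Then

$$\operatorname{Var}\Big(\sum_iW_i\Big)\le5\sum_i\operatorname{Var}(W_i). \tag{3.2}$$

To see this, let $i<i'$ and consider the event that no change occurs between the last site of block $i$ and the first site of block $i'$. For large $n$ its probability is at most $2^{-(i'-i-1)}$. Each of the two blocks is by itself independent of this event, and on its complement they are independent of each other. Their correlation is therefore at most $2^{-(i'-i-1)}$ in absolute value, which gives (3.2).

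Let $\mathcal G$ be generated by $X$, the reports of all blocks, and the indicators of a change at the $B-1$ boundaries between blocks. Given these indicators and the first and last levels of every block, the blocks are independent. Each then has its own law conditioned on those two levels. Since the reports show these levels, the $H_i$ are, given $\mathcal G$, independent Bernoulli variables with means $r_i$. Put

$$Y=k-\sum_iH_i,\qquad \rho=\sum_ir_i,\qquad \bar k=\sum_iE(k_i\mid X_i)+(B-1)p .$$

Then $Y$ and $\rho$ are $\mathcal G$-measurable, $E(k\mid\mathcal G)=Y+\rho$, and $\bar k$ is a statistic.

Within a block write

$$k_i-E(k_i\mid X_i)=(H_i-r_i)+R_i,\qquad R_i=(k_i-H_i)+r_i-E(k_i\mid X_i).$$

The variable $R_i$ has mean zero and is a function of the report and $X_i$, so it is orthogonal to $H_i-r_i$. By Lemmas 2–4,

$$ER_i^2=E\operatorname{Var}(k_i\mid X_i)-Er_i(1-r_i)\le\{4\eta T+C+o(1)\}m .$$

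Now $Y+\rho-\bar k$ is $\sum R_i$ plus the centered sum of the boundary indicators. The latter has variance at most $Bp=o(\nu)$. From (3.2) and Lemmas 2 and 4 we obtain

$$E(Y+\rho-\bar k)^2+|E\rho-\nu|\le\{C(\eta+1/T)+o(1)\}\nu, \tag{3.3}$$

$$\max_ir_i=o(1),\qquad \operatorname{Var}\rho=o(\nu),\qquad \operatorname{Var}\Big(\sum_i(N_i-H_i)\Big)=o(\nu). \tag{3.4}$$

Let $\eta\to0$ and $T\to\infty$ so slowly that the left side of (3.3) is $o(\nu)$ and (3.4) remains true. Then

$$(1-o(1))\nu=E\operatorname{Var}(k\mid\mathcal G)\le E\operatorname{Var}(k\mid X)\le E(k-\bar k)^2=(1+o(1))\nu .$$

This proves the assertion about mean squared error.

Let $k^*$ be an integer nearest to $\bar k-\nu$. Barbour and Hall (1984) show that a sum of independent Bernoulli variables with means $r_i$ is within $\sum r_i^2/\sum r_i$ in total variation of the Poisson law with the same mean. So the law of $k$ given $\mathcal G$ is within $o(1)$ of $\mathrm{Po}_\rho(\cdot-Y)$. Passing to subsequences, we need consider only two cases.

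If $\nu$ is bounded, then $\rho-\nu\to0$ and $Y-(\bar k-\nu)\to0$ in probability. Hence $Y=k^*$ with probability tending to one.

If $\nu\to\infty$, then $\rho/\nu\to1$ in probability and $Y+\rho=k^*+\nu+o_p(\sqrt\nu)$. The local limit theorem for the Poisson law shows that $\mathrm{Po}_\rho(\cdot-Y)$ and $\mathrm{Po}_\nu(\cdot-k^*)$ are $o_p(1)$ apart in total variation.

In both cases, taking conditional expectations given $X$ proves the first limit in (3.1). For bounded $\nu$, the second limit and the formula for $\sup_\delta P(\delta=k)=E\max_jQ(j)$ follow at once.

Suppose that $\nu\to\infty$. Call a probability function *$\varepsilon$-smooth* if it equals $u+v$ with $u,v\ge0$, $\sum_jv(j)\le\varepsilon$ and $|u(j+1)-u(j)|\le C/\nu$ for all $j$. A sum of independent Bernoulli variables with variance $\sigma^2$ has characteristic function bounded in modulus by $\exp\{-\sigma^2(1-\cos t)\}$. By Fourier inversion, its successive probabilities differ by at most $C/\sigma^2$. The same holds for a Poisson law. Thus

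$$Q\text{ is }P(\rho<\nu/2\mid X)\text{-smooth},\qquad P(\rho<\nu/2)=o(1/\nu), \tag{3.5}$$

where the last bound is Chebyshev's inequality.

A function on $Z$ with increments at most $C/\nu$ and $\ell_1$ norm $a$ is bounded by $C\sqrt{a/\nu}$. Applied to $u-\mathrm{Po}_\nu(\cdot-k^*)$, this gives the second limit in (3.1). Applied to $u$, it gives

$$\sqrt\nu\max_jQ(j)\le C+\sqrt\nu\,P(\rho<\nu/2\mid X). \tag{3.6}$$

The left side is therefore uniformly integrable, and $E\max_jQ(j)\sim\max_j\mathrm{Po}_\nu(j)$.

Under (B1), Appendix B shows that $\Pi(k=\cdot\mid X)$ is within $o_p(1)$ of $P_p(k=\cdot\mid X)$ in total variation. It also shows that $\Pi(k=\cdot\mid X)$ is $o_p(\nu^{-1/2})$-smooth when $\nu\to\infty$. The preceding argument then gives (3.1) for $\Pi$. ∎

**Proof of Theorem 2.** The second limit in (3.1), applied to $\Pi$, gives

$$\mathrm{Po}_\nu(\hat k-k^*)=\{1+o_p(1)\}\max_j\mathrm{Po}_\nu(j). \tag{3.7}$$

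By the same limit for $P_p$, the probability $P_p(k=\hat k\mid X)$ has the same form. Taking expectations, with (3.6) when $\nu\to\infty$, proves (i).

In case (ii), (3.7) forces $\hat k=k^*+\lfloor\nu_0\rfloor$ with probability tending to one. By (3.1), $k-k^*$ is asymptotically Poisson.

If $\nu\to\infty$, (3.7) gives $\hat k=k^*+\nu+o_p(\sqrt\nu)=\bar k+o_p(\sqrt\nu)$. By (3.1), the credible interval has endpoints $\hat k\pm\{z_{\alpha/2}+o_p(1)\}\sqrt\nu$, where $z_{\alpha/2}$ is the upper normal quantile. Also $(k-k^*-\nu)/\sqrt\nu$ is asymptotically standard normal. This proves (iii).

Finally, $k-\bar k=\sum_iH_i-\rho+(Y+\rho-\bar k)$. By (3.3) and (3.4),

$$k-\hat k=\sum_i(N_i-EN_i)+o_p(\sqrt\nu). \tag{3.8}$$

The sum is a function of $\omega$ alone, and by (iii) it is asymptotically $N(0,\nu)$. The conditional coverage therefore differs by $o_p(1)$ from the indicator that this sum is at most $z_{\alpha/2}\sqrt\nu$ in absolute value. This proves (iv). ∎

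**Remark.** By (3.8), the error of $\hat k$ is to first order the fluctuation in the number of faint segments, and not an effect of the noise. The gap between average and conditional coverage is akin to that found by Cox (1993) and Freedman (1999) in infinite-dimensional Gaussian models.

## 4. Examples

For normal observations with known variance $\sigma^2$ and levels from $N(\mu_0,\sigma_0^2)$, we have $\kappa=\sigma/(2\sqrt\pi\,\sigma_0)$. Hence

$$\nu=\frac{\pi\sigma}{2\sigma_0}\,np^{3/2}\sqrt{\log(1/p)} .$$

Lee's simulations use $\sigma=1$ and $\sigma_0=4$. With these values and $n=10^6$, the formula gives $\nu\approx0.04$, $1.2$ and $33$ for $np=10$, $100$ and $1000$. These numbers only evaluate the limit, and we make no claim about its accuracy in finite samples.

Bernoulli, Poisson and exponential observations with levels in a compact interval also fall under $d=1$. If $np=n^\beta$ with $1/3\le\beta<1$, exact counting is impossible. The error of $\hat k$ is then of order $n^{(3\beta-1)/4}(\log n)^{1/4}$.

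Normal observations whose mean and variance change together fall under $d=2$, provided the natural parameter lies in a compact convex set. Exact counting is then possible for $np=o(\sqrt n/\log n)$. More changes can be counted than for $d=1$ because adjacent levels are less likely to be close. For $d\ge3$, short segments are the dominant source of error, and the order of $\nu$ no longer depends on $d$.

## Appendix A.

Put $\phi(l)=\min\{1,(\lambda/l)^{d/2}\}$. Since $g$ is bounded, the cost of a change satisfies

$$P(D\le A\lambda\mid\text{the two lengths and either one of the two levels})\le C\phi(\min(l,l')). \tag{A.1}$$

Direct summation gives

$$\sum_{l\ge1}p(1-p)^{l-1}(1+pl)\phi(l)\le Cm,\qquad p\sum_{l\le b}\phi(l)\le C_Tm . \tag{A.2}$$

**Proof of Lemma 1.** Suppose first that $d\le2$. The middle segment is faint through both of its ends with probability at most $C\sum_lp(1-p)^{l-1}\phi(l)^2$. This is $O(p\lambda^2)$ for $d=1$ and $O(p\lambda)$ for $d=2$, hence $o(m)$. Ties in length contribute $O(pm)$. By symmetry, it remains to evaluate $P(D\le x\lambda)$ for one change with independent geometric lengths $l,l'$.

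The range $\min(l,l')\le\lambda^2$ contributes at most $Cp\sum_{l\le\lambda^2}\phi(l)=o(m)$. Outside this range substitute $\theta'=\theta+v\sqrt{\lambda/h}$. The event $D\le x\lambda$ confines $v$ to a bounded set. By (2.2) and dominated convergence, uniformly in $l,l'>\lambda^2$,

$$P(D\le x\lambda\mid l,l')\sim V_d\,\kappa\,(2x\lambda/h)^{d/2},\qquad V_1=2,\quad V_2=\pi .$$

For $d=1$,

$$E[h^{-1/2};\ l,l'>\lambda^2]\sim\sqrt p\int_0^\infty\!\!\int_0^\infty\sqrt{\frac{s+t}{st}}\,e^{-s-t}\,ds\,dt=\tfrac12\pi^{3/2}\sqrt p .$$

For $d=2$, since $1/h=1/l+1/l'$, we have $E[h^{-1};\ l,l'>\lambda^2]\sim2p\log(1/p)$. These give the first two lines of (1.2), with the factor $x^\gamma$.

Now let $d\ge3$. Middle lengths above $\lambda^2$ contribute $O(p\sqrt\lambda)=o(m)$. A neighbor shorter than $\lambda^3$ contributes $O(p\lambda^3m)=o(m)$. In the remaining range (2.3) applies, and each middle length has probability $(1+o(1))p$. Put $L=\min\{\mathrm{KL}(\theta_2,\theta_1),\mathrm{KL}(\theta_2,\theta_3)\}$. Then $EL^{-1}<\infty$, because $g$ is bounded and $d\ge3$. By dominated convergence the required probability is

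$$(1+o(1))\,p\,E\,\#\{l\le\lambda^2:\ lL\le(1+o(1))x\lambda\}+o(m)\sim x\kappa'p\lambda .\qquad∎$$

**Proof of Lemma 2.** A segmentation of the block with $j$ changes has probability at most $p^j$. Let $l_i$ denote the segment lengths, and let $F,F'$ be nonnegative functions on $\{1,\dots,b\}$. Summing over the lengths of the remaining segments gives

$$E\Big[k^2\sum_iF(l_i)\Big]\le C_T\,p\sum_lF(l),\qquad E\Big[1\{k\ge2\}\sum_{i\ne i'}F(l_i)F'(l_{i'})\Big]\le C_T\,p^2\sum_lF(l)\sum_lF'(l). \tag{A.3}$$

Two $A$-faint segments are faint either through different changes or through the same change. By (A.1)–(A.3), the expected number of pairs of the first kind is at most $C_Tm^2$. Pairs of the second kind have equal lengths, and the same count bounds their expected number by $C_Tpm+Cp\phi(b/2)$. Hence $E[G(G-1)]=o(m)$, and so $E[G^2;\ G\ge2]=o(m)$.

Next let $G=1$, and consider (s1)–(s4) in turn.

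- The first or second segment from either end, unless it reaches the other end, has length $l$ with probability at most $p(1-p)^{l-1}$. By (A.1) and (A.2), (s1) fails with probability at most $Cm$.
- By (A.3) with $F=\phi$ and $F'(l)=1\{l<b/\lambda\}$, the probability that (s1) holds and (s2) fails is at most $C_Tm/\lambda$.
- Any pair of levels in (s3) includes a level independent of those of $S$ and $S'$. Given the lengths, a specified segment is faint and (s3) fails with probability at most $Ck^2\phi(|S|)/\lambda$. The total is at most $C_Tm/\lambda$.
- If (s2) holds and (s4) fails, then by (2.4) the level of $S'$ lies within $C\lambda/\sqrt b$ of $\{\theta\in\Theta: g(\theta)<1/\lambda\}$. By continuity of $g$, the set of such levels has $g$-probability $o(1)$. Conditioning on that level in (A.1) bounds the contribution by $o(m)$.

This proves the first assertion.

Let $G_x$ count the $x$-faint segments that are not among the first two or last two. On simple configurations $G_x=1\{D^*\le x\lambda\}$, and always $G_x\le G$. So it suffices to evaluate $EG_x$.

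Three consecutive segments of total length $L$, with a change at all four endpoints, can be placed in the block in $(b-1-L)_+$ ways. With the three segments distributed as in Lemma 1,

$$EG_x=E\big[p(b-1-L)_+;\ \text{the middle segment is }x\text{-faint}\big].$$

By (A.1) and (A.2), $E[pL;\ \text{the middle segment is }x\text{-faint}]\le Cm$. Lemma 1 now gives $|EG_x-x^\gamma Tm|\le\{C+o(1)\}m$. ∎

**Proof of Lemma 3.** Given $X$, draw $\tilde\omega$ from the posterior independently of $\omega$, and let $\tilde k$ be its number of changes. Then $(\tilde\omega,X)$ has the same law as $(\omega,X)$, and

$$E\operatorname{Var}(k\mid X)=E(k-\tilde k)_+^2 .$$

*Step 1: the two draws are close.* Apply (2.1) to both $\omega$ and $\tilde\omega$, with $y$ a large multiple of $\sqrt\lambda$. Use all intervals in case (b), and all intervals of length at least $\lambda$ in case (a). Subtract the two centered sums. Outside an event of probability $O(b^2p^{10})$, we get

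$$|U|\,|\theta-\tilde\theta|^2\le C_0\lambda \tag{A.4}$$

for every interval $U$ on which $\omega$ and $\tilde\omega$ are both constant, with levels $\theta$ and $\tilde\theta$. For the shorter intervals in case (a), (A.4) holds by compactness. The constant $C_0$ depends only on the family. The exceptional event contributes $O(b^4p^{10})=o(m)$, and we discard it.

Consider a change of $\omega$ with adjacent lengths $l,l'$, and put $a=\lceil\min(l,l')/2\rceil$. If $\tilde\omega$ has no change at distance less than $a$ from it, then (A.4) on both sides gives $a|\theta-\theta'|^2\le4C_0\lambda$. The cost of the change is then at most $A\lambda$ for a constant $A\ge2$. This fixes $A$.

These neighborhoods of the changes of $\omega$ are disjoint. Every change with cost at most $A\lambda$ is an end of an $A$-faint segment. Therefore $k-\tilde k\le2G$. By Lemma 2, non-simple $\omega$ contribute at most $\{C+o(1)\}m$.

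*Step 2: the effect of losing a change.* Let $\omega$ be simple. Suppose that $S'$ is the right neighbor of $S$, the other case being symmetric, and call the left neighbor $S^-$.

By (A.4), for large $n$, $\tilde\omega$ cannot be constant on an interval that contains $\lambda^4$ sites from each of two segments whose levels differ by at least $1/\lambda$. So $\tilde\omega$ has a change within $\lambda^4$ of every change of $\omega$ other than the two ends of $S$. Comparing $S^-$ with $S'$ shows that it also has a change $t$ within $\lambda^4$ of $S$. These $k-1$ neighborhoods are disjoint by (s2). Thus $\tilde k\ge k-1$, and if $\tilde k=k-1$ then $\tilde\omega$ has no other changes.

Assume that $\tilde k=k-1$. We claim that there are disjoint intervals $U_1,U_2$, one possibly empty, on each of which both configurations are constant, such that their levels there satisfy

$$\sum_{i=1}^2|U_i|\,\mathrm{KL}(\theta_{U_i},\tilde\theta_{U_i})\ge(1-o(1))D^*-o(1). \tag{A.5}$$

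Suppose that $|S|\ge\lambda^6$. The levels of $S^-$ and $S$ differ by at least $1/\lambda$, so $t$ is within $\lambda^4$ of the left end of $S$. Obtain $U_1,U_2$ from $S,S'$ by removing $\lceil\lambda^4\rceil$ sites from their outer ends. Then $\tilde\omega$ has a single level on $U_1\cup U_2$. By (A.4), this level and those of $S$ and $S'$ are within $O(\lambda^{-5/2})$ of one another. Replace $\mathrm{KL}$ by its quadratic approximation and minimize over the common level. Then (2.2) gives (A.5).

Suppose that $|S|<\lambda^6$. Let $U_1,U_2$ be the parts of $S$ to the left and right of $t$. The levels of $\tilde\omega$ on the two sides of $t$ extend over at least $b/(2\lambda)$ sites of $S^-$ and of $S'$ respectively. By (A.4), they are within $C\lambda/\sqrt b$ of the levels of these two segments. The left side of (A.5) is therefore at least

$$|S|\min\{\mathrm{KL}(\theta_S,\theta_{S^-}),\mathrm{KL}(\theta_S,\theta_{S'})\}-o(1).$$

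Both ends of $S$ cost at least $D^*$, so (2.3) gives (A.5).

*Step 3: reduction to few intervals.* Call $U$ a *grid interval* if, for some $j\ge0$, we have $2^{j-1}\le|U|<2^{j+1}$ and both endpoints are multiples of $\max(1,\lfloor2^j/\lambda\rfloor)$. Every interval contains a grid interval covering at least a fraction $1-2/\lambda$ of it. We may therefore take the nonempty $U_i$ in (A.5) to be grid intervals.

Call a grid interval $U$ *anchored* for a configuration if it lies within $\lambda^8|U|$ of one of its changes or of an end of the block. A configuration with at most $\lambda$ changes has at most $\lambda^C$ anchored intervals.

The $U_i$ are anchored for both $\omega$ and $\tilde\omega$. Those inside $S$ lie within $2\lambda^6+|U_i|$ of $t$ and of an end of $S$. The one inside $S'$, if there is one, has length at least $b/(4\lambda)$.

*Step 4: two unlikely events.* Let $\mathcal E$ be the event that $\omega$ is simple and $|Z(U)|>\lambda^{1/4}\sqrt{|U|}$ for some interval $U$ anchored for $\omega$. By (2.1) and Lemma 2,

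$$P(\mathcal E)\le C_Tm\,\lambda^Ce^{-c\lambda^{1/4}}=o(m).$$

Now let $U$ be anchored for $\tilde\omega$, with $\tilde\omega$ constant and equal to $\tilde\theta$ on $U$. Consider the points $\theta^*\in\Theta^\delta$ of the lattice $\tilde\theta+(\lambda\sqrt{|U|})^{-1}Z^d$ that lie within $\lambda/\sqrt{|U|}$ of $\tilde\theta$. There are at most $C\lambda^{2d}$ of them. Put

$$\ell(U,\theta^*)=\sum_{s\in U}\log\frac{f(x_s;\theta^*)}{f(x_s;\tilde\theta)} .$$

Let $\tilde{\mathcal E}$ be the event that $\tilde k\le\lambda$ and that some such term, or some sum of two such terms with disjoint intervals, exceeds $(1+\eta)\lambda$. Given $\tilde\omega$, the exponential of each term or sum has mean one. Markov's inequality gives

$$P(\tilde{\mathcal E})\le\lambda^Ce^{-(1+\eta)\lambda}=o(m).$$

*Step 5: conclusion.* Suppose that $\omega$ is simple, $D^*>(1+2\eta)\lambda$, $\tilde k=k-1$, and $\mathcal E$ does not occur. For each nonempty $U_i$, (A.4) allows us to choose an admissible lattice point $\theta_i^*$ within $\sqrt d/(\lambda\sqrt{|U_i|})$ of $\theta_{U_i}$. Then

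$$\begin{aligned}\ell(U_i,\theta_i^*)&=|U_i|\{\mathrm{KL}(\theta_{U_i},\tilde\theta_{U_i})-\mathrm{KL}(\theta_{U_i},\theta_i^*)\}+(\theta_i^*-\tilde\theta_{U_i})\cdot Z(U_i)\\&\ge|U_i|\,\mathrm{KL}(\theta_{U_i},\tilde\theta_{U_i})-C\lambda^{3/4}.\end{aligned}$$

By (A.5), $\tilde{\mathcal E}$ occurs for large $n$. Since $k-\tilde k\le1$ for simple $\omega$, these configurations contribute at most

$$P(\omega\text{ simple},\ D^*\le(1+2\eta)\lambda)+P(\mathcal E)+P(\tilde{\mathcal E}).$$

Lemma 2 completes the proof. ∎

**Proof of Lemma 4.** Given a simple $\omega$, the variable $\log(f_\omega/f_{\omega^\circ})$ has mean $D^*$ and variance at most $CD^*$. By Chebyshev's inequality and Lemma 2,

$$E(N-H)\le C\eta^{-2}\lambda^{-1}EN=o(m).$$

Let $\zeta$ be a possible report. If it is not of the form $\omega^\circ$, then $r=0$. Otherwise, by (s2), (s3) and (2.4), its segments have length at least $b/\lambda$ and its jumps are at least $1/(2\lambda)$. So $\zeta$ has no $A$-faint segment. If $\zeta$ is the true configuration, it is therefore reported unchanged.

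The odds $r/(1-r)$ are thus the integral of the prior density ratio times $f_\omega/f_\zeta$, taken over those $\omega$ with $\omega^\circ=\zeta$ and $H=1$. On this set $f_\omega/f_\zeta\le e^{(1-\eta)\lambda}$.

Such an $\omega$ is specified by one of at most $\lambda$ segments of $\zeta$, a splitting point at some distance $l$ from its nearer end, and a jump $\theta'-\theta$ of norm at most $C\sqrt{\lambda/l}$. The map $(\theta,\theta')\mapsto(\vartheta,\theta'-\theta)$ has Jacobian one. By (s4), the prior density ratio is

$$\frac p{1-p}\,\frac{g(\theta)g(\theta')}{g(\vartheta)}\le Cp\lambda .$$

Consequently

$$r\le Ce^{(1-\eta)\lambda}\lambda^2\,p\sum_{l\le b}(\lambda/l)^{d/2}\le C_T\lambda^Ce^{-\eta\lambda},$$

because $p\sum_{l\le b}l^{-d/2}\le C_T\lambda e^{-\lambda}$ for every $d$. ∎

## Appendix B.

Here we prove the two facts about $\Pi$ used in Theorem 1. The method is the testing argument of Schwartz (1965). Note that $\Pi=\int_0^1P_q\,dq$, so we may regard the rate $q$ as a random variable under $\Pi$.

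**1. A comparison inequality.** Put $s=\sqrt{p/n}$ and $\beta(j)=P_p(k=j)$, so that $\max_j\beta(j)\le C/\sqrt{np}$. The laws $\Pi$ and $P_p$ agree given $k$. Hence

$$\Pi(k=j\mid X)\propto P_p(k=j\mid X)/\beta(j), \tag{B.1}$$

and the density of $X$ under $\Pi$ is at least $cs$ times its density under $P_p$. For any nonnegative $F=F(q,\omega,X)$ it follows that

$$E_p\,E_\Pi(F\mid X)\le\frac Cs\int_0^1E_qF\,dq . \tag{B.2}$$

**2. A test of the rate.** By identifiability and continuity, there is a bounded function $u$ with $Eu(x_1)=0$ and $v=\operatorname{Var}\{E(u(x_1)\mid\theta_1)\}>0$. With $a=\lceil1/p\rceil$, let

$$V=\frac1{n-a}\sum_{t=1}^{n-a}u(x_t)u(x_{t+a}).$$

Then $E_qV=v(1-q)^a$, so that

$$|E_qV-E_pV|\ge c_0\min\{|q-p|/p,\,1\}$$

for a constant $c_0>0$.

We also have $\operatorname{Var}_qV\le C/(nq)$. Indeed, given the segmentation, the terms $t$ and $t'$ are independent unless a site of one shares a segment with a site of the other. This has probability at most $2\sum_{j=-1}^1(1-q)^{|t-t'+ja|}$. The conditional mean of term $t$ is $v$ times the indicator that $t$ and $t+a$ share a segment. Two such indicators have covariance at most $(1-q)^{|t-t'|}$. Summing over $t,t'$ gives the bound.

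Fix $M\ge2$, and let $\mathcal A=\{|V-E_pV|\le c_0Ms/(2p)\}$. For large $n$, Chebyshev's inequality gives $P_p(\mathcal A^c)\le C/M^2$ and

$$P_q(\mathcal A)\le\begin{cases}Cs^2/(q-p)^2, & q\in[p/2,2p],\ |q-p|\ge Ms,\\[2pt] \min\{1,\,C/(nq)\}, & q\notin[p/2,2p].\end{cases} \tag{B.3}$$

The second range contributes at most $C\log n/\sqrt{np}$ to the right side of (B.2). By (B1), this tends to zero. It is also $o(\nu^{-1/2})$, because $m\log^2n\to0$.

**3. Total variation.** Let $W=\{j:|j-np|\le M^2\sqrt{np}\}$. For $|q-p|\le Ms$ we have $P_q(k\notin W)\le C/M^4$. By (B.2) and (B.3),

$$E_p[1_{\mathcal A}\,\Pi(k\notin W\mid X)]\le C/M+o(1).$$

Also $E_pP_p(k\notin W\mid X)\le C/M^4$.

On $W$ we have $\beta(j+1)/\beta(j)=1+O(M^2/\sqrt{np})$. For fixed $M$, the weights in (B.1) therefore vary by a bounded factor over $W$. Over any subinterval of length $o(\sqrt{np})$ they vary by a factor $1+o(1)$.

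Since $\nu=o(np)$, the part of Theorem 1 already proved shows that $P_p(k=\cdot\mid X)$ gives mass $1-o_p(1)$ to an interval of length $o(\sqrt{np})$. So, on the event $P_p(k\in W\mid X)\ge1/2$, the two posteriors conditioned on $W$ are $o_p(1)$ apart. Letting $n\to\infty$ and then $M\to\infty$ proves that $\Pi(k=\cdot\mid X)$ and $P_p(k=\cdot\mid X)$ are $o_p(1)$ apart in total variation.

**4. Smoothness.** Suppose that $\nu\to\infty$. Fix $\eta$ and $T$ with $C(\eta+1/T)<1/4$ in (3.3). For each $q\in[p/2,2p]$, make the construction of Section 3 with $q$ in place of $p$, obtaining $\rho_q$ and $\nu_q\asymp\nu$. Put $\mathcal B_q=\{\rho_q<\nu_q/2\}$.

The bounds (3.3) and (3.4) hold along every sequence of such $q$, and hence uniformly in $q$. As in (3.5), $P_q(k=\cdot\mid X)$ is $P_q(\mathcal B_q\mid X)$-smooth, and $P_q(\mathcal B_q)\le\varepsilon_n/\nu$ with $\varepsilon_n\to0$.

Since $\Pi(k=\cdot\mid X)$ is a mixture of the $P_q(k=\cdot\mid X)$, it is $\xi$-smooth with

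$$\xi=\Pi(q\notin[p/2,2p]\mid X)+\int_{p/2}^{2p}P_q(\mathcal B_q\mid X)\,\Pi(dq\mid X).$$

By (B.2) and (B.3),

$$E_p[1_{\mathcal A}\,\xi]\le\frac{C\log n}{\sqrt{np}}+\frac Cs\int_{p/2}^{2p}\min\{P_q(\mathcal A),\varepsilon_n/\nu\}\,dq\le o(\nu^{-1/2})+\frac{CM\varepsilon_n}\nu+C\sqrt{\frac{\varepsilon_n}\nu}.$$

The right side is $o(\nu^{-1/2})$ for each $M$, and $P_p(\mathcal A^c)\le C/M^2$. Hence $\xi=o_p(\nu^{-1/2})$, as required. ∎
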